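# On the Existence of Optimal Observer-based Dynamic Linear Quadratic Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observer-based dynamic linear quadratic regulation (OD-LQR) tunes a feedback gain $K$ and an observer gain $L$ jointly against a transient cost. Its first-order conditions are known, but the cost need not be coercive, so an optimal pair is not guaranteed to exist. We study existence under the usual controllability and observability assumptions, with a positive definite initial correlation $Y$. For a single-output plant, an optimal pair always exists. For any plant, an optimal pair exists, and the optimal control law is unique, for all $Y$ outside an algebraic hypersurface. The exception is necessary. For almost every plant and weights with $n$ states, $m$ inputs and $d$ outputs, $3\le d\le m\le n$, some $Y$ admit no optimal pair. The same holds for $d=2\le m\le n$ when the LQR closed loop has a real pole. The infimum is then attained by a Luenberger observer that corresponds to an infinite gain $L$. Such observers also obstruct local search. For every $\kappa>1$, there is an open set of two-state problems on which gradient flow from the separation design drives $L$ to infinity while the cost stays above $\kappa$ times its minimum.

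## I. Introduction

Policy optimization for the linear quadratic regulator (LQR) rests on two properties of the cost: its sublevel sets are compact, and it is gradient dominated [1]. Both can fail under dynamic output feedback. The linear quadratic Gaussian (LQG) cost is not coercive and can have suboptimal stationary points [2], although the full-order problem has no spurious local minima [3]. Its observer-based parameterization can also have several stationary points [4]. In LQG, however, two Riccati equations always supply an optimal controller.

This guarantee disappears when the cost includes the transient from a random initial estimate. For unstructured full-order controllers, Duan, Cao, Zheng and Zhao [5] found the unique observable stationary point. They also showed that it does not exist when the cross-correlation of the initial plant and controller states is singular. For observer-based controllers, Duan et al. [6] introduced the OD-LQR formulation used here. They showed that the separation design is generally not stationary, and derived coupled Sylvester equations for stationary pairs. These are necessary conditions, and they leave open whether the problem has a solution.

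We ask whether an optimal observer-controller pair exists. Compactness does not settle the question. For example, if the plant is stable and $K=0$, the cost does not depend on $L$ at all. Under Assumption 1 below, our results are as follows.

1. The infimum is always attained by a Luenberger controller of order at most $n$ (Proposition 1). With one output, it is always attained by a stabilizing pair $(K,L)$ (Theorem 1).
2. For every plant and weights, an optimal pair exists and is essentially unique when $Y$ lies outside an algebraic hypersurface (Theorem 2).
3. For almost every plant and weights with $2\le d\le m\le n$, some $Y$ admit no optimal pair, provided that $d\ge3$ or the LQR closed loop has a real pole (Theorem 3). The set of such $Y$ can have codimension exactly one (Proposition 2).
4. On an open set of two-state problems that do have an optimal pair, gradient flow from the separation design diverges. The factor by which it stays suboptimal can be made arbitrarily large (Theorem 4).

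Several tools come from earlier work. The observers we use are Luenberger's [7], and the geometry of their parameter set was studied by Trumpf [8]. The rank of solutions of the observer Sylvester equation is known to behave differently for one and for several outputs [9]. Observer-based realizations of a given compensator are obtained from a nonsymmetric Riccati equation in [10], [11]. Our compactness argument follows the existence theory of rational $L^2$ approximation [12], and our use of semialgebraic genericity is in the spirit of [13]. The closest nonexistence result is the one in [5]. It does not decide the present question, because the observer structure changes the feasible set, as Theorem 1 illustrates.

Section II states the problem and Section III gives the main results. Section IV contains exact examples, and Section V concludes.

**Notations.** A matrix is stable if its spectral radius is less than one. We write $\operatorname{im}$, $\ker$ and $\operatorname{row}$ for the image, kernel and row space, and $\mathcal N(H,N)$ for the unobservable subspace of $(H,N)$. A stacked vector is written $(x,e)$. Subscripts $11,12,22$ denote the corresponding blocks of a matrix.

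## II. Problem Statement

### A. The OD-LQR Problem

The plant and the controller are

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,$$

$$\xi_{t+1}=A\xi_t+Bu_t+L(y_t-C\xi_t),\qquad u_t=-K\xi_t,$$

with $x_t,\xi_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^d$. Let $e_t=x_t-\xi_t$, and let $Y$ be the second moment matrix of $(x_0,e_0)$. We adopt the assumptions of [6].

**Assumption 1.** $Q\succeq0$, $R\succ0$ and $Y\succ0$. The pair $(A,B)$ is controllable, the pairs $(C,A)$ and $(Q^{1/2},A)$ are observable, and $C$ has full row rank.

Let $\mathbb K$ and $\mathbb L$ be the sets of gains for which $A-BK$ and $A-LC$ are stable.

**Problem 1.** Minimize
$$J(K,L)=\mathbb E\sum_{t\ge0}\big(x_t^{\mathsf T}Qx_t+u_t^{\mathsf T}Ru_t\big)$$
over $\mathbb K\times\mathbb L$. The infimum is denoted by $c(Y)$.

### B. Standard Gains

Let $P$ be the stabilizing solution of the LQR Riccati equation, and put
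$$R_\star=R+B^{\mathsf T}PB,\qquad K^\star=R_\star^{-1}B^{\mathsf T}PA,\qquad A_\star=A-BK^\star .$$
For any stabilizing controller, completion of squares gives

$$J=\mathbb E\,x_0^{\mathsf T}Px_0+\sum_{t\ge0}\mathbb E\|u_t+K^\star x_t\|_{R_\star}^2. \tag{1}$$

By [5, Prop. 3], for each $\Delta\succ0$ there is a unique $\Omega\succ0$ with

$$\Omega=\Delta+A_\circ\Omega A_\circ^{\mathsf T},\qquad A_\circ=A-L^\circ C,\qquad L^\circ=A\Gamma,\qquad \Gamma=\Omega C^{\mathsf T}(C\Omega C^{\mathsf T})^{-1}. \tag{2}$$

The matrix $A_\circ$ is stable, and $A_\circ\Gamma=A_\circ\Omega C^{\mathsf T}=0$. The standard observer gain $L^\star$ of [6] is $L^\circ$ for $\Delta=Y_{22}$. We call $(K^\star,L^\star)$ the *separation design*.

### C. Luenberger Controllers

A *Luenberger controller* of order $r$, $0\le r\le n$, is a tuple $\theta=(N,M,V,H)$ with $V\in\mathbb R^{r\times n}$ and

$$VA=NV+MC. \tag{3}$$

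It acts by
$$\eta_{t+1}=N\eta_t+VBu_t+My_t,\qquad u_t=-H\eta_t,\qquad \eta_0=V\xi_0 .$$
A pair $(K,L)$ is the special case $(A-LC,L,I,K)$. The error $\varepsilon_t=Vx_t-\eta_t$ satisfies $\varepsilon_{t+1}=N\varepsilon_t$, so

$$u_t=-F_0x_t+F_te_0,\qquad F_t:=HN^tV. \tag{4}$$

Two controllers are *equivalent* if they have the same sequence $(F_t)$. By (4), this holds exactly when they produce the same inputs from every initial condition. Equivalent controllers have the same cost $J(\theta)\in[0,\infty]$.

We call $\theta$ *stabilizing* if $N$ and $A-BHV$ are stable. We call it *minimal* if $(H,N)$ is observable and $(N,V)$ is controllable. For stabilizing $\theta$, let $\tilde S$ be the cost-to-go matrix of the state $(x,\varepsilon)$. Then

$$J(\theta)=\operatorname{Tr}(S(\theta)Y),\qquad S(\theta)=\operatorname{diag}(I,V)^{\mathsf T}\,\tilde S\,\operatorname{diag}(I,V).$$

A trajectory starting at $(0,\varepsilon)$ has zero cost exactly when $u\equiv0$. Hence

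$$\ker\tilde S_{22}=\mathcal N(H,N). \tag{5}$$

**Lemma 1.**

a) If $\theta$ is stabilizing and $V$ is onto, then $\theta$ is equivalent to a pair in $\mathbb K\times\mathbb L$.

b) If $\theta$ is equivalent to a pair, then $\operatorname{im}M\subseteq\operatorname{im}V+\mathcal N(H,N)$.

*Proof.* a) Choose $L$ with $VL=M$, so that $V(A-LC)=NV$. Then $\ker V$ is invariant under $A-LC$, and the induced map on the quotient is similar to $N$. The restriction to $\ker V$ is observable through $C$. We can therefore make it stable by adding to $L$ a matrix with image in $\ker V$. With $K=HV$ we have $K(A-LC)^t=HN^tV$.

b) Computing $F_tA-F_{t+1}$ in the two realizations gives $HN^tMC=HN^tVLC$ for all $t$. Hence $\operatorname{im}(M-VL)\subseteq\mathcal N(H,N)$. ∎

## III. Existence and Divergence

### A. The Completed Problem

The first lemma moves a kernel vector of $V$ in any prescribed direction while preserving (3).

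**Lemma 2.** Suppose that $\ker V\neq\{0\}$. There is a nonzero $v\in\ker V$ such that, for every $\zeta\in\mathbb R^r$, some smooth curve $\theta_\tau$ of Luenberger controllers satisfies $\theta_0=\theta$ and $V_\tau v=\tau\zeta$ for small $|\tau|$.

*Proof.* For $v\ne0$, let $j(v)\le n-1$ be the least $j$ with $CA^jv\ne0$. Choose $v\in\ker V$ with $j(v)$ maximal. It suffices to show that the map
$$(N,M,V)\mapsto(VA-NV-MC,\ Vv)$$
has a surjective derivative at $\theta$. A linear functional that annihilates the range of the derivative is given by $\Lambda\in\mathbb R^{n\times r}$ and $b\in\mathbb R^r$ with
$$V\Lambda=0,\qquad C\Lambda=0,\qquad A\Lambda-\Lambda N=vb^{\mathsf T}.$$
For $i<j(v)$, the last equation gives $CA^{i+1}\Lambda=CA^i\Lambda N$. Thus $CA^i\Lambda=0$ for all $i\le j(v)$. The columns of $\Lambda$ lie in $\ker V$, so the maximality of $j(v)$ forces $\Lambda=0$. Then $b=0$. ∎

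**Lemma 3.** Let $\theta_j$ be Luenberger controllers, not necessarily stabilizing, with $\sup_jJ(\theta_j)<\infty$. Along a subsequence, their sequences $(F_t)$ converge termwise to that of a minimal stabilizing controller $\theta$ with $J(\theta)\le\liminf_j J(\theta_j)$.

*Proof.* We may assume that $J(\theta_j)$ converges. Since $Y\succ0$, the cost from a unit initial condition is bounded uniformly in $j$. By observability of $(Q^{1/2},A)$, the state $x_t$ is a fixed linear function of $Q^{1/2}x_{t+i}$ and $u_{t+i}$, $0\le i<n$. Hence $\sum_t(\|x_t\|^2+\|u_t\|^2)$ is uniformly bounded.

The identity $u_0=-F_0\xi_0$ now bounds $F_0$, and (4) bounds $\sum_t\|F_t\|^2$. Pass to a termwise limit $(F_t)$, which is square summable.

All finite block Hankel matrices of the limit have rank at most $n$. It therefore has a minimal realization $F_t=HN^tV$ of order at most $n$, and $N$ is stable because $F_t\to0$. The matrices $F_tA-F_{t+1}$ vanish on $\ker C$ for each $j$, hence also in the limit. Observability of $(H,N)$ then shows that $VA-NV$ vanishes on $\ker C$, which gives (3) for some $M$.

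Fatou's lemma gives the cost inequality. In particular, $x_t\to0$ from every initial condition. Taking $e_0=0$ shows that $A-BHV$ is stable. ∎

**Proposition 1.** The number $c(Y)$ is the minimum of $J$ over all Luenberger controllers, and it is attained by a minimal stabilizing one. If Problem 1 has no minimizer, then $\|L_j\|\to\infty$ along every minimizing sequence $(K_j,L_j)$.

*Proof.* Let $\theta$ be stabilizing with $V$ not onto. Since $r\le n$, Lemma 2 applies. Choosing $\zeta\notin\operatorname{im}V$ gives $\operatorname{rank}V_\tau>\operatorname{rank}V$ for small $\tau\ne0$. After at most $r$ arbitrarily small perturbations, $V$ is onto. Lemma 1a and continuity of the cost give $J(\theta)\ge c(Y)$.

Lemma 3 applied to a constant sequence extends this bound to all controllers. Applied to a minimizing sequence of pairs, it shows that the bound is attained.

Finally, suppose that a minimizing sequence has a subsequence with $L_j$ bounded. The gains $K_j$ are bounded too, so we may take the limit in Lemma 3 to be of the form $F_t=K(A-LC)^t$. Its minimal realization is the quotient by the unobservable subspace, and so has $V$ onto. Lemma 1a then gives a minimizer of Problem 1. ∎

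### B. Single-Output Plants

**Theorem 1.** If $d=1$, Problem 1 has a minimizer for every $Y\succ0$.

*Proof.* Take a minimal stabilizing minimizer $\theta$. By observability, there is $g$ with $CA^ig=0$ for $i\le n-2$ and $CA^{n-1}g=1$. The vectors $g,\dots,A^{n-1}g$ form a basis, since the matrix $(CA^{i+j}g)_{0\le i,j<n}$ is nonsingular.

Equation (3) gives $VA^ig=N^iVg$ for $i\le n-1$. Hence $\operatorname{im}V$ is spanned by $Vg,\dots,N^{n-1}Vg$. As $r\le n$, this space is $N$-invariant by the Cayley–Hamilton theorem. Controllability of $(N,V)$ implies that $V$ is onto, and Lemma 1a applies. ∎

In particular, the gradient equations of [6] always have a stabilizing solution when $d=1$.

### C. Generic Existence and Uniqueness

With several outputs, a minimal minimizer need not have $V$ onto. The next lemma shows that the missing directions of the controller state are then coupled to the plant state in the cost. This coupling will allow a small change of $Y$ to make them useful.

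**Lemma 4.** Let $\theta$ be a minimal stabilizing minimizer with $V$ not onto. There are $w_1,w_2\in\mathbb R^n$ and $\zeta\in\mathbb R^r$ such that

$$(w_1,Vw_2)^{\mathsf T}\tilde S\,(0,Ve)=0\ \text{ for all }e\in\mathbb R^n,\qquad \gamma:=(w_1,Vw_2)^{\mathsf T}\tilde S\,(0,\zeta)>0. \tag{6}$$

*Proof.* Take $b\ne0$ with $b^{\mathsf T}V=0$. By (5), $\tilde S_{22}\succ0$, so we can set $\zeta=\tilde S_{22}^{-1}b$. Multiplying both $N$ and $M$ on the left by $I+\tau\zeta b^{\mathsf T}$ preserves (3), because $b^{\mathsf T}VA=0$. The derivative of the cost at $\tau=0$ must vanish, which reads

$$0=2\sum_{t\ge1}\mathbb E\Big[(b^{\mathsf T}\varepsilon_t)\big(x_t^{\mathsf T}\tilde S_{12}\zeta+b^{\mathsf T}\varepsilon_t\big)\Big].$$

If $\tilde S_{12}\zeta=0$, this gives $b^{\mathsf T}N^tV=0$ for all $t$, contrary to controllability. Thus $w_1:=\tilde S_{12}\zeta\ne0$.

Choose $w_2$ with $V^{\mathsf T}\tilde S_{22}Vw_2=-V^{\mathsf T}\tilde S_{12}^{\mathsf T}w_1$, which is possible since $\tilde S_{22}\succ0$. Then (6) holds with $\gamma=\|w_1\|^2$. ∎

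**Theorem 2.** For every $(A,B,C,Q,R)$ satisfying Assumption 1, there is a nonzero polynomial $\pi$ such that the following hold whenever $Y\succ0$ and $\pi(Y)\ne0$.

a) Problem 1 has a minimizer $(K^\ddagger,L^\ddagger)$.

b) Every minimizer $(K,L)$ has $K=K^\ddagger$ and $\operatorname{im}(L-L^\ddagger)\subseteq\mathcal N(K^\ddagger,A-L^\ddagger C)$. In particular, all minimizers are equivalent.

*Proof.* By the Tarski–Seidenberg theorem, the function $c$ and the set $\mathcal B$ of those $Y$ with no minimizer are semialgebraic. A semialgebraic function is $C^2$ outside a closed semialgebraic set with empty interior. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial [14]. It therefore suffices to show that $\mathcal B$ has empty interior, and that b) holds wherever $c$ is differentiable.

Let $\theta$ be a stabilizing minimizer at $Y$. Proposition 1 gives $c(Y')\le\operatorname{Tr}(S(\theta)Y')$, with equality at $Y'=Y$. At points of differentiability, this implies

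$$\nabla c(Y)=S(\theta)\succeq0. \tag{7}$$

a) Suppose that $\mathcal B$ contains a nonempty open set. After shrinking it, we may assume that $c$ is $C^2$ there and that the $22$ block of $\nabla c$ has constant rank. Fix $Y$ in this set and a minimal stabilizing minimizer $\theta$. By Lemma 1a, $V$ is not onto.

Take $w=(w_1,w_2)$ and $\zeta$ from Lemma 4, and take $v$ and $\theta_\tau$ from Lemma 2. Put
$$\hat v=(0,v),\qquad Y_s=Y+s(\hat vw^{\mathsf T}+w\hat v^{\mathsf T}),\qquad \phi(s)=c(Y_s),\qquad S_s=\nabla c(Y_s).$$
Then $\phi'(s)=2w^{\mathsf T}S_s\hat v$, which vanishes at $s=0$ because $Vv=0$. By constant rank and $S_s\succeq0$, there is a $C^1$ curve $v(s)$ with $v(0)=v$ and $S_s(0,v(s))=0$. Differentiating this identity and using (6) gives
$$\phi''(0)=-2w^{\mathsf T}S(\theta)\,(0,v'(0))=0 .$$
Thus $\phi(s)=c(Y)+o(s^2)$.

On the other hand, $\theta$ is a minimizer, so $\operatorname{Tr}(S(\theta_\tau)Y)\le c(Y)+\beta\tau^2$ for some $\beta>0$ and small $|\tau|$. Since $V_\tau v=\tau\zeta$, we also have $w^{\mathsf T}S(\theta_\tau)\hat v=\gamma\tau+O(\tau^2)$. Taking $\tau=-\gamma s/\beta$ gives
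$$\phi(s)\le\operatorname{Tr}(S(\theta_\tau)Y_s)\le c(Y)-\gamma^2s^2/\beta+O(|s|^3),$$
a contradiction.

b) By (7), two minimizers $(K_1,L_1)$ and $(K_2,L_2)$ have the same matrix $S$. The closed-loop matrix $\hat A$ of the state $(x,e)$ is affine in $(K,L)$. The stage weight is $\hat Q=\operatorname{diag}(Q,0)+\bar F^{\mathsf T}K^{\mathsf T}RK\bar F$, where $\bar F=[I\ \ {-I}]$. Averaging the two Lyapunov equations shows that the midpoint of the two pairs satisfies $\hat Q+\hat A^{\mathsf T}S\hat A=S-Z$, with

$$4Z=\bar F^{\mathsf T}(K_1-K_2)^{\mathsf T}R(K_1-K_2)\bar F+(\hat A_1-\hat A_2)^{\mathsf T}S(\hat A_1-\hat A_2)\succeq0 .$$

Summing along trajectories bounds the cost of the midpoint by $c(Y)-\operatorname{Tr}(ZY)$. Proposition 1 applies whether or not the midpoint is stabilizing, so $Z=0$. Hence $K_1=K_2$ and $S_{22}(L_1-L_2)=0$. The claim follows from (5). ∎

### D. Nonexistence with Several Outputs

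Regress the initial state on its estimate:
$$x_0=G\xi_0+\tilde x_0,\qquad \mathbb E\,\tilde x_0\xi_0^{\mathsf T}=0,\qquad \Xi=\mathbb E\,\xi_0\xi_0^{\mathsf T},\qquad \Delta=\mathbb E\,\tilde x_0\tilde x_0^{\mathsf T}.$$
This identifies the matrices $Y\succ0$ with the triples $(G,\Xi,\Delta)$ in which $\Xi,\Delta\succ0$. The special case $Y_{22}=Y_{12}^{\mathsf T}$ of [6] is $G=I$.

Let $L^\circ$ and $A_\circ$ be given by (2) for this $\Delta$. The next lemma combines the controller of [5] with the realization equation of [10], [11].

**Lemma 5.** Suppose that $X=G-I$ satisfies

$$XA_\star-A_\circ X=XBK^\star X. \tag{8}$$

Then $\theta^\circ=(A_\circ+XBK^\star,\ L^\circ,\ G,\ K^\star)$ is a stabilizing minimizer, and every stabilizing minimizer is equivalent to it. Problem 1 has no minimizer if, in addition,

$$\operatorname{im}L^\circ\not\subseteq\operatorname{im}G+\mathcal N(K^\star,A_\circ). \tag{9}$$

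*Proof.* Alongside any stabilizing $\theta$, run the auxiliary observer
$$\hat x_{t+1}=A\hat x_t+Bu_t+L^\circ(y_t-C\hat x_t),\qquad \hat x_0=G\xi_0 .$$
Its error is $\tilde x_t=A_\circ^t\tilde x_0$. The vector $(\hat x_t,\eta_t)$ evolves under the stable closed-loop matrix of $\theta$, with input $C\tilde x_t$. Hence
$$u_t+K^\star\hat x_t=\Psi_t\xi_0+\sum_{k=1}^t\Phi_kC\tilde x_{t-k}$$
for some exponentially decaying $\Psi_t$ and $\Phi_k$.

We have $\mathbb E\,\tilde x_t\xi_0^{\mathsf T}=0$, and for $k\ge1$,
$$\sum_{t\ge k}\mathbb E\,\tilde x_t\tilde x_{t-k}^{\mathsf T}C^{\mathsf T}=A_\circ^k\Omega C^{\mathsf T}=0 .$$
The cross terms therefore vanish when $x_t=\hat x_t+\tilde x_t$ is substituted into (1), leaving

$$J(\theta)=\mathbb E\,x_0^{\mathsf T}Px_0+\operatorname{Tr}(R_\star K^\star\Omega K^{\star\mathsf T})+\sum_{t\ge0}\mathbb E\|u_t+K^\star\hat x_t\|_{R_\star}^2 .$$

The last sum is zero exactly when $u_t=-K^\star\hat x_t$ from every initial condition. This rule determines the inputs uniquely.

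For $\theta^\circ$, equation (3) is precisely (8). Its state obeys $\eta_{t+1}=(A_\circ-BK^\star)\eta_t+L^\circ y_t$ with $\eta_0=G\xi_0$. Thus $\theta^\circ$ is stabilizing by the separation principle, and $\eta_t=\hat x_t$. This proves the first claim. The second follows from Lemma 1b, because $\mathcal N(K^\star,A_\circ+XBK^\star)=\mathcal N(K^\star,A_\circ)$. ∎

The kernel of $A_\circ$ has dimension at least $d$. When $d\ge2$, it can supply lines of solutions of (8), along which $G$ becomes singular.

**Theorem 3.** Let $2\le d\le m\le n$. For Lebesgue almost every $(A,B,C,Q,R)$ with $Q,R\succ0$, the following holds. If $d\ge3$ or $A_\star$ has a real eigenvalue, then there are $G$ and $\Delta\succ0$ such that Problem 1 has no minimizer for any $\Xi\succ0$.

*Proof.* Let $k=1$ if $A_\star$ has a real eigenvalue, and $k=2$ otherwise. Then $k<d$. Choose $W\in\mathbb R^{k\times n}$ of rank $k$ and $\Lambda\in\mathbb R^{k\times k}$ with $WA_\star=\Lambda W$.

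*Step 1: generic conditions on the plant.* We may assume that $A$ is invertible, that $K^\star A\ker C\ne\{0\}$ if $d<n$, and that

$$\operatorname{rank}K^\star=m,\qquad \operatorname{rank}WBK^\star=k,\qquad \operatorname{row}(WBK^\star)\ne\operatorname{row}W. \tag{10}$$

To see this, note that the data are a smooth function of $(A_\star,B,C,P,R)$, through
$$K^\star=R^{-1}B^{\mathsf T}PA_\star,\qquad A=(I+BR^{-1}B^{\mathsf T}P)A_\star,\qquad Q=P-A_\star^{\mathsf T}PA_\star-K^{\star\mathsf T}RK^\star .$$
This map acts between spaces of equal dimension, so it sends null sets to null sets.

Almost every $A_\star$ has distinct nonzero eigenvalues. Then $A$ is invertible and there are finitely many choices of $\operatorname{row}W$. For almost every $B$, we have $\operatorname{rank}B=m$ and $\operatorname{rank}WB=k$. For almost every $P$, we have $\operatorname{row}(WBR^{-1}B^{\mathsf T}P)\ne\operatorname{row}W$, since $k<n$. Multiplication by $A_\star$ gives (10). Almost every $C$ satisfies the remaining condition.

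*Step 2: choice of $\Delta$.* Take the solution of (2) for $\Delta=I$. Every nearby symmetric $\Omega$ solves (2) for some $\Delta\succ0$. In coordinates with $C=[I\ \ 0]$, the free block of $\Gamma$ is $\Omega_{12}^{\mathsf T}\Omega_{11}^{-1}$. The attainable $\Gamma$ therefore contain an open subset of the affine space of right inverses of $C$, and we may choose $\Gamma$ generic in that space.

The images of right inverses are exactly the complements of $\ker C$. Hence, for a fixed matrix $Z$, a generic $\Gamma$ has $\operatorname{rank}Z\Gamma=\min(\operatorname{rank}Z,d)$. By (10) and $k<d\le m$, we obtain the following:

- $K^\star\Gamma$ is injective;
- $WA\Gamma$ and $WBK^\star\Gamma$ have rank $k$;
- some $q\in\mathbb R^d$ has $WBK^\star\Gamma q=0$ and $W\Gamma q\ne0$.

Moreover, $(K^\star,A_\circ)$ is observable for generic $\Gamma$. Suppose that $A_\circ v=\lambda v$ and $K^\star v=0$ for a complex $v\ne0$. Since $\ker A_\circ=\operatorname{im}\Gamma$, we have $\lambda\ne0$. This is impossible if $d=n$, when $A_\circ=0$.

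If $d<n$, then $v$ lies in $\ker K^\star\cap A\ker C$, which has dimension less than $n-d$. The eigenvalue $\lambda$ and the line through $v$ thus depend on fewer than $n-d$ complex parameters. Observability of $(C,A)$ gives $Cv\ne0$, so the equation $\Gamma Cv=v-\lambda A^{-1}v$ imposes $n-d$ independent affine conditions on $\Gamma$. All such $\Gamma$ therefore lie in a proper algebraic subset.

*Step 3: choice of $G$.* Take $T_0$ with $WBK^\star\Gamma T_0=\Lambda$. For $s\in\mathbb R^k$, put
$$T=T_0+qs^{\mathsf T},\qquad X=\Gamma TW .$$
Both sides of (8) equal $\Gamma T\Lambda W$. Furthermore,
$$\det G=\det\big(I_k+W\Gamma T_0+W\Gamma q\,s^{\mathsf T}\big).$$
This either vanishes at $s=0$ or is a nonconstant affine function of $s$. Choose $s$ so that it vanishes, and let $p\ne0$ satisfy $p^{\mathsf T}G=0$.

Then $p^{\mathsf T}=-p^{\mathsf T}\Gamma TW$ lies in $\operatorname{row}W$. Since $WL^\circ=WA\Gamma$ has rank $k$, we get $p^{\mathsf T}L^\circ\ne0$. This proves (9), and Lemma 5 applies for every $\Xi$. ∎

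**Remark 1.** Here $Y_{22}-Y_{12}^{\mathsf T}=(I-G)\Xi$ and $Y_{22}\succeq\Delta$. Letting $\Xi\to0$ shows that an arbitrarily weak correlation between the initial estimate and its error can destroy existence. When this correlation is zero, Lemma 5 with $X=0$ shows that the separation design is optimal.

### E. Divergence of Gradient Flow

Nonexistence is exceptional by Theorem 2. However, controllers with infinite gain can separate the separation design from the optimum, and this obstruction survives perturbation of all the data.

**Theorem 4.** For every $\kappa>1$ there is a nonempty open set of data $(A,B,C,Q,R,Y)$ with $n=m=d=2$, satisfying Assumption 1, on which the following hold. Let $\mathcal C$ be the connected component of
$$\{(K,L)\in\mathbb K\times\mathbb L:\ J(K,L)\le J(K^\star,L^\star)\}$$
that contains $(K^\star,L^\star)$.

a) Problem 1 has a minimizer, but $\mathcal C$ contains no stationary point, and $J>\kappa\,c(Y)$ on $\mathcal C$.

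b) The gradient flow of $J$ from any point of $\mathcal C$ exists for all $t\ge0$, and $\|L(t)\|\to\infty$.

*Proof.* See the Appendix. ∎

The proof uses coordinates in which infinite gain is an ordinary point. For $n=m=d$, let

$$\theta(K,N)=\big(N,\ (KA-NK)C^{-1},\ K,\ I\big). \tag{11}$$

If $\det K\ne0$, the pair $(K,L)$ is equivalent to $\theta(K,N)$ with $N=K(A-LC)K^{-1}$, and then $M=KL$. This change of variables is a diffeomorphism on $\{\det K\neq0\}$, while (11) remains defined when $\det K=0$.

Suppose also that $B=C=I$ and $R_\star=\lambda I$. Put $D=K-K^\star$, $U=N-D$ and $z_t=u_t+K^\star x_t=\varepsilon_t-Dx_t$. Then

$$x_{t+1}=A_\star x_t+z_t,\qquad z_{t+1}=\Theta\,(x_t,z_t),\qquad \Theta=\big[\,UD+D(D-A_\star)\quad U\,\big]. \tag{12}$$

Let $\Sigma$ be the accumulated second moment of $(x_t,z_t)$ over $t\ge0$. For stabilizing controllers, (1) becomes

$$J=\mathbb E\,x_0^{\mathsf T}Px_0+\lambda\,\mathbb E\|K^\star e_0-D\xi_0\|^2+\lambda\operatorname{Tr}(\Theta\Sigma\Theta^{\mathsf T}). \tag{13}$$

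## IV. Examples

### A. A Double Integrator without an Optimal Pair

Let $B=C=I$, $R=\operatorname{diag}(4,8)$, and

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad Q=\begin{bmatrix}9&-3\\-3&1\end{bmatrix},\qquad Y=\begin{bmatrix}2&1&1&1\\1&2&0&2\\1&0&1&0\\1&2&0&3\end{bmatrix}.$$

Then $P=\operatorname{diag}(12,8)$, $R_\star=16I$, $K^\star=PA/16$, $L^\circ=A$ and $A_\circ=0$. For every $\tau$, equation (8) is solved by $X=G_\tau-I$, where
$$G_\tau=\begin{bmatrix}1+\tau&-\tau\\1-3\tau&3\tau\end{bmatrix},\qquad \det G_\tau=4\tau .$$
The given $Y$ corresponds to $(G,\Xi,\Delta)=(G_0,I,I)$. By Lemma 5, $c(Y)=62$ and no pair attains this value.

For $\tau\ne0$, the gains

$$K_\tau=K^\star G_\tau=\frac12\begin{bmatrix}3-3\tau&3\tau\\1-3\tau&3\tau\end{bmatrix},\qquad L_\tau=G_\tau^{-1}A=\begin{bmatrix}\frac34&1\\ \frac34-\frac1{4\tau}&1\end{bmatrix}$$

are stabilizing and have $\Theta=0$. By (13), their cost is $62+144\tau^2$. The separation design costs $88$.

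**Proposition 2.** Near this $Y$, the initial correlations for which Problem 1 has no minimizer form a smooth hypersurface.

*Proof.* In the coordinates (11),
$$J=62+16\|K-K_0\|_F^2+16\operatorname{Tr}(\Theta\Sigma\Theta^{\mathsf T}).$$
At the minimizer $K=K_0$, $U=0$, the trajectories with $\xi_0=0$ visit $(x_0,K^\star x_0)$ and $(Ax_0,0)$. Hence $\Sigma\succ0$, and the Hessian in $(D,U)$ is positive definite. Also, $M=K^\star A$ is invertible there, so $[F_0\ F_1]=[K\ \ KA-M]$ has rank two.

If $Y_j\to Y$, minimizing Luenberger controllers for $Y_j$ form a minimizing sequence for $Y$. By Lemmas 3 and 5, their sequences $(F_t)$ converge termwise to that of $\theta^\circ$. For large $j$, their $H$ is therefore invertible and can be normalized to $I$. Their coordinates $(K,N)$ converge, because $K=F_0$ and $N[F_0\ F_1]=[F_1\ F_2]$.

The implicit function theorem now gives a unique minimizer $(K,N)(Y')$, smooth in $Y'$ near $Y$. By Lemma 1, it is equivalent to a pair exactly when $\det K(Y')\ne0$. Along $(G,\Xi,\Delta)=(G_\tau,I,I)$, Lemma 5 gives $\det K=3\tau/2$. Thus $Y$ is a regular zero of this function. ∎

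### B. A Single-Input Plant

Nonexistence also occurs with one input. Let

$$A=\frac12\begin{bmatrix}1&0&0\\0&0&1\\0&0&-1\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\1\end{bmatrix},\qquad C=[I_2\ \ 0],\qquad R=\frac23,$$

and $Q=I-A^{\mathsf T}A+\frac38A^{\mathsf T}BB^{\mathsf T}A\succ0$. Then $P=I$ and $K^\star=\frac3{16}[1\ \ 0\ \ {-1}]$. Take $L^\circ=AC^{\mathsf T}$ and $\Delta=I-A_\circ A_\circ^{\mathsf T}\succ0$, so that (2) holds with $\Omega=I$.

For $p=(3,0,1)$ and $q=(0,1,-1)$, we have
$$p^{\mathsf T}A_\star=\tfrac14p^{\mathsf T},\qquad A_\circ q=-\tfrac12q,\qquad p^{\mathsf T}BK^\star q=\tfrac34,\qquad p^{\mathsf T}q=-1 .$$
Thus $X=qp^{\mathsf T}$ solves (8), and $p^{\mathsf T}G=0$ for $G=I+X$. The space $\mathcal N(K^\star,A_\circ)$ is spanned by $(0,1,0)$, which is orthogonal to $p$, whereas $p^{\mathsf T}L^\circ=[\frac32\ \ 0]$. Hence (9) holds, and no minimizer exists for any $\Xi\succ0$.

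## V. Conclusion

Under Assumption 1, OD-LQR always has a solution with one output, and it has an essentially unique solution for generic $Y$ with any number of outputs. With several outputs, the optimum can lie at infinite observer gain. Controllers at infinite gain can also block descent from the separation design on an open set of problems. Luenberger's parameterization contains these controllers and has the same optimal value, which makes it a natural domain for policy search.

We have not determined whether Theorem 3 extends to generic plants with $m<d$, or to $d=2$ when all LQR poles are nonreal.

## Appendix: Proof of Theorem 4

We first analyze an instance with singular $R$ and then perturb it. The parameters are chosen in this order: $a\ge2$ large, $\epsilon>0$ small, and $\delta\in(0,\epsilon]$ small. Constants in $O(\cdot)$ depend only on $a$.

*Step 1: the instance.* Put $\mu=1/(2a^2)$ and $\alpha=1/(2a)$. Let $B=C=I$ and
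$$A=a\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad Q=\operatorname{diag}\Big(1,\frac{1-\mu}2\Big),\qquad R=\operatorname{diag}(0,\mu).$$
Then $P=\operatorname{diag}(1,1-\mu)$, $R_\star=I$, $K^\star=PA$ and $A_\star=\operatorname{diag}(0,\alpha)$. Identity (1) remains valid.

Let $(\nu,\nu')\in\mathbb R^4$ have second moment $I$, and set
$$\xi_0=\delta\nu,\qquad K^\star e_0=E\nu+a^{-1}\nu',\qquad E=\begin{bmatrix}0&0\\1&0\end{bmatrix}.$$
This gives $Y\succ0$, and (13) becomes

$$J=\mathbb E\,x_0^{\mathsf T}Px_0+2a^{-2}+\|E-\delta D\|_F^2+\operatorname{Tr}(\Theta\Sigma\Theta^{\mathsf T}). \tag{14}$$

The separation design is the point $D=U=0$. Write
$$D=\begin{bmatrix}p&g\\s&h\end{bmatrix},\qquad\text{so that}\qquad D(D-A_\star)=\begin{bmatrix}p^2+gs&g(p+h-\alpha)\\s(p+h)&sg+h(h-\alpha)\end{bmatrix}.$$
Let $\mathcal R$ be the compact set of $(K,N)$ defined by
$$-1\le s\le2a,\qquad |p|,|g|,|h|,\|U\|_F\le\epsilon .$$

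On $\mathcal R$ we have $\Theta=O(\epsilon)$, so (12) is stable. Writing $\Theta=[\Theta_1\ \ U]$, we also have $M=K^\star A-\Theta_1-UK^\star$, which is invertible. Reading off $U$ and then the entries $(1,2)$, $(2,2)$ and $(1,1)$ of $\Theta_1$ gives

$$\|U\|+|g|+|h|+p^2=O(\|\Theta\|). \tag{15}$$

The matrix $\Sigma$ is a smooth function of $(\Theta,\delta D,\delta)$. When these arguments vanish, the first two states of (12) are $(e_0,K^\star e_0)$ and $(Ae_0,0)$, so $\Sigma\succ0$. Hence $\Sigma\succeq\sigma I$ on $\mathcal R$, with $\sigma>0$ depending only on $a$.

*Step 2: $\mathcal R$ contains no stationary point.* Let $\Pi=\operatorname{diag}(2,1)$, and differentiate along the vector field
$$\dot s=0,\qquad \dot g=2g,\qquad \dot p=p-\frac{sg}\alpha,\qquad \dot h=h+\frac{sg}\alpha,\qquad \dot U=\Pi U .$$
Direct calculation gives
$$\dot\Theta_1-\Pi\Theta_1=U\dot D+\begin{bmatrix}-2psg/\alpha&g(p+h)\\0&h^2+2hsg/\alpha\end{bmatrix}.$$
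By (15), $\dot\Theta=\Pi\Theta+O(\epsilon\|\Theta\|)$. The vector field is $O(\epsilon)$, so $\dot\Sigma=O(\epsilon)$. The derivative of $\|E-\delta D\|_F^2$ is
$$2\delta^2\big(p^2+2g^2+h^2+(h-p)sg/\alpha\big)\ \ge\ -\delta^2s^2g^2/\alpha^2 .$$
Together with (14) and (15), these estimates give
$$\dot J\ge\big(2\sigma-O(\epsilon)\big)\|\Theta\|_F^2 .$$
A stationary point must therefore have $\Theta=0$. By (15), it lies on the line $D=sE$, $U=0$. On this line $\Theta\equiv0$ and $\partial_sJ=-2\delta(1-\delta s)$, which is nonzero in $\mathcal R$.

*Step 3: the boundary of $\mathcal R$.* At a point of $\mathcal R$ with $J\le J(K^\star,L^\star)$, equation (14) gives $\sigma\|\Theta\|_F^2\le2\delta s$. Thus $s\ge0$. For small $\delta$, (15) also gives $|p|,|g|,|h|,\|U\|_F<\epsilon$. Such a point can lie on the boundary only if $s=2a$, and there
$$\det K=(a+p)\big(a(1-\mu)+h\big)-2a(a+g)<0 .$$

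*Step 4: the cost ratio.* On $\mathcal R$, we have $J\ge(1-\delta s)^2>1/2$. The point $D=E/\delta$, $U=0$ has $\Theta=0$ and $\det K\ne0$, so it represents a stabilizing pair. Its cost is $\mathbb E\,x_0^{\mathsf T}Px_0+2a^{-2}$, which is at most an absolute constant times $a^{-2}+\delta^2$. Choose the parameters so that this cost is less than $1/(2\kappa)$.

*Step 5: perturbation.* We have established three properties:

1. Every point of $\mathcal R$ is stabilizing, has $M$ invertible, and is not stationary.
2. Every boundary point of $\mathcal R$ has $J>J(K^\star,L^\star)$ or $\det K<0$.
3. On $\mathcal R$, the cost exceeds $\kappa$ times that of a fixed stabilizing pair.

Keep $\mathcal R$ fixed and vary the data. The gain $K^\star$ varies continuously by the implicit function theorem, since $R_\star=I$ and $A_\star$ is stable. As $L^\star=AC^{-1}$, the separation design is the point $(K,N)=(K^\star,0)$. It remains interior to $\mathcal R$, with $\det K^\star>0$.

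By compactness, properties 1–3 persist in a neighborhood of the data. Restrict this neighborhood to $R\succ0$, so that Assumption 1 holds. By Theorem 2 and Fubini's theorem, the data without a minimizer form a semialgebraic null set, which is nowhere dense. Removing its closure leaves a nonempty open set.

*Step 6: return to the gains $(K,L)$.* Let $\mathcal C'$ consist of the pairs with $\det K>0$, $(K,N)\in\mathcal R$ and $J\le J(K^\star,L^\star)$. On this set, $|\det K\det L|=|\det M|$ is bounded away from zero. Hence $\mathcal C'$ is closed in $\mathbb R^8$. By property 2, it is also relatively open in the sublevel set. Therefore $\mathcal C\subseteq\mathcal C'$, and $\mathcal C$ is closed in $\mathbb R^8$. Properties 1 and 3 give part a).

A gradient trajectory starting in $\mathcal C$ stays in $\mathcal C$. By the Cauchy–Schwarz inequality, its displacement up to time $t$ is at most $\sqrt{t\,J(K^\star,L^\star)}$. On bounded time intervals it thus stays in a compact subset of $\mathbb K\times\mathbb L$, so it exists for all $t\ge0$.

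Any accumulation point as $t\to\infty$ would be a stationary point in $\mathcal C$, and there is none. Since $K$ is bounded on $\mathcal R$, it follows that $\|L(t)\|\to\infty$. ∎
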